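\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[margin=0.9in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal F}

\begin{document}
\title[Exact controls without the curse of dimensionality]{Exact Null Controls of Semilinear Heat Equations without the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural networks are used to compute controls of nonlinear partial differential equations in high dimension, but the available error bounds require networks of exponential size. We prove that for the semilinear heat equation polynomial size suffices.

We consider a cylinder $G\times\R^{d-k}$ controlled from any subcylinder $\omega_0\times\R^{d-k}$. For every globally Lipschitz nonlinearity vanishing at zero, every control time and bounded data of any size, we construct an exact null control that is bounded independently of $d$. Given four fixed functions attached to the base $G$, a Monte Carlo algorithm evaluates the control and the state with error $\eps$ at cost $O(d\,\eps^{-2-\delta})$. If the datum is Lipschitz and can be approximated by networks of polynomial size, then networks of size polynomial in $d$ and $1/\eps$ approximate the state and the control uniformly and have uniformly small physics-informed residual. The main step is to show that a large reference trajectory linearizes any Lipschitz nonlinearity, in a weak norm and with a power gain.

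Polynomial cost also holds on bounded domains of bounded width controlled near the boundary. For the linear wave equation in such a domain, we show that no algorithm of polynomial cost produces even an approximate control of polynomial size.
\end{abstract}
\maketitle

\section{Introduction}

A heat equation with a globally Lipschitz nonlinearity can be steered to zero in any time from any open subset of a bounded domain \cite{FI,FCZb}. Computing such a control is a separate problem. Least-squares iterations with proved convergence are available \cite{LMM,LM,MT}, but each iteration solves a linear control problem in all the space variables, and the cost of doing so on a grid is exponential in the dimension $d$.

Physics-informed neural networks (PINNs) \cite{RPK} need no grid, and were applied to controllability in \cite{GKP}. Kurbanov, Phung and Tran \cite{KPT} introduced a weighted version, WeightedPINN, with the curse of dimensionality as one of their motivations. They report small residuals for semilinear heat and wave equations in dimension ten. Their theory does not account for these experiments. Assuming that a regular exact control exists, \cite[Theorems 3.1 and 3.2]{KPT} bound the residual by a multiple of $(\mathcal W\mathcal L)^{-1/(d+1)}+\delta$, for networks of width about $\mathcal W$ and depth about $\mathcal L$. Accuracy $\eps$ thus calls for $\mathcal W\mathcal L\gtrsim\eps^{-d-1}$.

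This paper asks whether exact controls of nonlinear equations can be computed, and represented by networks, without such growth. We obtain a positive answer for the heat equation and a negative answer, for algorithms, for the wave equation.

\subsection{Positioning with respect to existing results}

\paragraph{(A) Error analysis of computed controls.}
The estimates in \cite{GKP,KPT} relate residuals to errors for linear equations. Nguyen, Tran and Tu \cite{NTT} certify exact controls for Galerkin truncations of semilinear wave equations. These works do not bound the complexity polynomially in $d$.

\paragraph{(B) Equations without a terminal constraint.}
Multilevel Picard approximations \cite{EHJK,HJKNW} solve the Cauchy problem for semilinear heat equations at cost $O(d\,\eps^{-2-\delta})$. They yield networks of polynomial size \cite{HJKN}, also with small PINN residual \cite{DRM}; see \cite{MS,Grad} for recent extensions. These results start from a Feynman--Kac formula. The constraint $u(T)=0$ provides no such formula, and the control is not unique. Theorem~\ref{thm:MC} reaches the same rate under this constraint.

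\paragraph{(C) Control of product domains.}
For the linear heat equation, a null control on a base gives one on a cylinder with no increase of cost \cite{Mil}; see also \cite{MRR}. The linear case of our Monte Carlo bound follows readily from this. The argument fails for semilinear equations, because the linearized potential depends on all the variables. Carleman estimates treat such potentials in $L^2$, as in the thin cylinders of \cite{dTZ}, but give no formula that can be sampled.

\medskip
To our knowledge, no polynomial complexity bound was known for an exact controllability problem for a nonlinear PDE in arbitrary dimension.

\subsection{The control setting and the main results}

We study
\[
\partial_tu-\Delta u+v(u)=f\mathbf 1_\omega,\qquad u(0)=u_0,\qquad u(T)=0,
\]
on $G\times\R^{d-k}$, with $\omega=\omega_0\times\R^{d-k}$. No smallness is imposed on $u_0$ or on the Lipschitz constant of $v$, the time $T$ is arbitrary, and $v$ need not be differentiable.

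Theorem~\ref{thm:control} gives one affine feedback, built on $G$, that solves this problem in every dimension with uniform $L^\infty$ bounds. Theorem~\ref{thm:MC} evaluates the resulting state and control at cost $O(d\,\eps^{-2-\delta})$. Theorem~\ref{thm:NN} gives PINNs of polynomial size, with the activation $\mathrm{ReLU}^3$ used in \cite{KPT}. Theorem~\ref{thm:domain} treats bounded domains with homogeneous Dirichlet conditions, including cubes and balls. Theorem~\ref{thm:wave} is the lower bound for waves.

\subsection{Structural features of the construction}

\noindent\textit{(i) Linearization by a large trajectory.}
As in Coron's return method \cite{Cor}, we follow a reference trajectory $\bar u$ from $0$ to $0$. It depends only on the base variables and has large amplitude $\Lambda$. We show that $v(\bar u+w)-v(\bar u)-v'(\bar u)w$ has size $|w|^{1+\alpha}\Lambda^{-\alpha}$ after smoothing by the heat flow. Thus large data behave like small data, and the potential $v'(\bar u)$ depends only on the base variables. This is the main new step. It is related in spirit to the use of dither in engineering \cite{ZS}.

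\smallskip
\noindent\textit{(ii) Few feedback steps.}
We apply linear null controls on shrinking time intervals, in the manner of \cite{LTT,ACU}; see the survey \cite{Mar}. The error decays doubly exponentially. Only $O(\log\log(1/\eps))$ steps matter, and together they amplify errors by $\eps^{-o(1)}$.

\smallskip
\noindent\textit{(iii) Sampling.}
The closed loop is a causal integral equation with Gaussian kernels in the transversal variables. We apply the multilevel Picard scheme of \cite{EHJK,HJKNW} to it, and freeze the random numbers to obtain networks, as in \cite{HJKN}.

\medskip
The results have the following limits. The target is zero. The functions attached to $G$ come from the $k$-dimensional theory and a compactness argument, and the constants are not explicit. We prove that good networks exist, not that training finds them.

\section{Control problems, networks and algorithms}

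A \emph{network} is a finite directed acyclic graph. Each hidden node applies an activation to an affine function of the inputs and of earlier nodes, and the output is affine. The \emph{size} is the number of nodes and edges. A \emph{$\sigma_3$-network} uses only $\sigma_3(r)=\max(r,0)^3$, and a \emph{mixed network} may also use $\mathrm{ReLU}(r)=\max(r,0)$.

Since $r^3=\sigma_3(r)-\sigma_3(-r)$, the identity and the product of two numbers are $\sigma_3$-networks of bounded size. In particular, a $\sigma_3$-network of size $\mathcal S$ can be written as a layered network of width and depth $O(\mathcal S)$.

\subsection{Internal control problems for heat and wave equations in high dimensions}

\noindent\textbf{Heat equation.}
Fix $T>0$, a bounded connected open set $G\subset\R^k$ with $C^\infty$ boundary, and a nonempty open set $\omega_0\subset G$. For $m\ge0$, put
\[
d=k+m,\qquad \Omega=G\times\R^m,\qquad \omega=\omega_0\times\R^m,
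\]
and write $z=(x,y)\in\Omega$. We consider
\begin{equation}\label{heat}
\partial_tu-\Delta u+v(u)=f\mathbf 1_\omega\ \text{ in }(0,T)\times\Omega,\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0 .
\end{equation}
The case $m=0$ is the \emph{base equation}. We assume throughout:
\begin{enumerate}[label=(A\arabic*),series=con]
\item\label{A1} $v:\R\to\R$ is $L$-Lipschitz, $v(0)=0$, and $u_0$ is a Borel function with $|u_0|\le R$.
\end{enumerate}
Unless stated otherwise, constants $C$ depend only on $G,\omega_0,T,v,R$. They never depend on $m$.

Let $P_t$ be the Dirichlet heat semigroup of $G$, with symmetric kernel $p_t$. Let $P'_t$ be the heat semigroup of $\R^m$, and let $S_t=P_tP'_t$. Solutions of \eqref{heat} with bounded $f$ are the unique bounded solutions of Duhamel's formula.

The kernel $p_t$ lies between $0$ and the heat kernel of $\R^k$. We denote their ratio by $\varpi_t(x,x')\in[0,1]$, with $\varpi_t(x,x')=0$ for $x'\notin G$ and $\varpi_0(x,x)=1$. For $0<t\le T+1$, the Gaussian bounds on derivatives of $p_t$ \cite[Chapter IV, \S16]{LSU} give
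\begin{equation}\label{kernel}
\int_G|\nabla_{x'}p_t(x,x')|\,dx'\le \frac C{\sqrt t},\qquad
\|\nabla S_t\phi\|_\infty\le \frac{C}{\sqrt t}\|\phi\|_\infty,\qquad
\|\partial_tS_t\phi\|_\infty\le \frac{Cd}{t}\|\phi\|_\infty .
\end{equation}
The second bound is independent of $m$ because the derivative of the Gaussian kernel in any unit direction has $L^1$ norm at most $t^{-1/2}$. If $\phi$ is $\gamma$-H\"older and vanishes on $\partial\Omega$, Brownian motion stopped at $\partial\Omega$ gives
\begin{equation}\label{stopped}
\|S_t\phi-\phi\|_\infty\le[\phi]_{C^\gamma}(2dt)^{\gamma/2}.
\end{equation}

We use two known results on $G$, for an arbitrary nonempty open control set $\omega_1\subset G$.
\begin{enumerate}[label=(K\arabic*)]
\item\label{K1} Let $0<\tau\le T$ and $|a(t,x)|\le L$. The null control of least $L^2$ norm for $\partial_t-\Delta+a$ in time $\tau$ depends linearly on the initial state in $L^2(G)$. The operator norm is at most $e^{C/\tau}$, with $C=C(G,\omega_1,T,L)$ \cite{FCZa}.
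\item\label{K2} For any globally Lipschitz nonlinearity vanishing at $0$, the base equation is null controllable and approximately controllable in $L^2(G)$, in any time and from any initial state, by $L^2$ controls \cite{FPZ,FI,FCZb}.
\end{enumerate}

\noindent\textbf{Wave equation.}
For $d\ge3$, let $\mathcal O=(0,1)^d$, $\omega=\{z\in\mathcal O:\operatorname{dist}(z,\partial\mathcal O)<1/(8d)\}$ and $T=2\sqrt d$. We consider
\begin{equation}\label{wave}
\partial_{tt}u-\Delta u=f\mathbf 1_\omega\ \text{ in }(0,T)\times\mathcal O,\qquad u|_{\partial\mathcal O}=0,\qquad (u,\partial_tu)(0)=(0,u_1).
\end{equation}
Here $\omega$ is a neighborhood of the boundary and $T$ exceeds the diameter, as in \cite[(A4), (A5)]{KPT}.

\subsection{The feedback and the cost of an algorithm}

Our controls for \eqref{heat} are built from a solution $\bar u(t,x)$ of the base equation with control $\bar f(t,x)$, times $0<t_0<t_1<\dots$ converging to some $t_*<T$, and a kernel $K(t,x,x')$. Put $I_j=(t_j,t_{j+1}]$ and $\tau_j=|I_j|$. The feedback is
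\begin{equation}\label{feedback}
f=\bar f+\F(u-\bar u),\qquad
\F w(t,x,y)=\int_GK(t,x,x')\,\big[P'_{t-t_j}w(t_j,x',\cdot)\big](y)\,dx'\quad(t\in I_j),
\end{equation}
with $\F w=0$ for $t\notin(t_0,t_*)$.

We call $\bar u,\bar f,K,\varpi$ the \emph{base functions}. They have at most $2k+1$ variables, and they do not depend on $m$, on the datum in \ref{A1}, or on the accuracy.

An \emph{algorithm} receives a point $(t,z)$ and returns random approximations of $u(t,z)$ and $f(t,z)$. Its \emph{cost} counts arithmetic operations, comparisons, square roots, scalar Gaussian samples, uniform samples in $(0,1)$ or $G$, and evaluations of $u_0$, $v$ and the base functions.

\subsection{An illustrative example}

Take $k=1$, $v(u)=L\sin u$ and $\bar u=\Lambda\psi(x)$, where $\psi$ has one nondegenerate critical point. Then
\[
v(\bar u+w)-v(\bar u)-v'(\bar u)w=L\operatorname{Im}\big[e^{i\Lambda\psi}(e^{iw}-1-iw)\big].
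\]
Increasing $\Lambda$ does not reduce the size of this remainder. However, the remainder oscillates at frequency $\Lambda$, while parabolic smoothing bounds $\partial_xw$ independently of $\Lambda$. The heat flow therefore damps it. For general $v$, Lemma~\ref{lem:avg} obtains the same effect by integrating by parts against a primitive of $v$.

\section{Theoretical error and complexity estimates}

\subsection{An exact control for all dimensions}

Let $\alpha=1/(2k+1)$.

\begin{Theorem}\label{thm:control}
There are $\bar u,\bar f,K$ and $(t_j)$, depending only on $G,\omega_0,T,v,R$, with the following property. For every $m\ge0$ and every $u_0$ as in \ref{A1}, the closed loop \eqref{heat}, \eqref{feedback} has a unique solution $(u,f)$, and
\begin{equation}\label{decay}
u(T)=0,\qquad \|u\|_\infty+\|f\|_\infty\le C,\qquad
\sup_{I_j\times\Omega}\big(|u-\bar u|+|f-\bar f|\big)\le Ce^{-(1+\alpha)^j/2}.
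\end{equation}
\end{Theorem}

\begin{Remark}
The feedback commutes with translations and reflections in $y$. The results therefore also hold on the bounded cylinder $G\times(-1,1)^m$, with periodic or Neumann conditions in $y$.
\end{Remark}

\begin{Remark}
Some restriction on $\omega$ is necessary. In the periodic case, take $v=0$, $\omega=\omega_0\times(0,1)^m$ and $u_0=\phi_*(x)$, the first Dirichlet eigenfunction of $G$, with eigenvalue $\lambda_*$. Testing \eqref{heat} against $e^{\lambda_*t}\phi_*$ shows that every null control has $\|f\|_\infty\ge2^m/C$.
\end{Remark}

The proof uses three lemmas on $G$. Their constants are independent of $R$ and of the amplitude $\Lambda$. The first one regularizes controls by the cutoff argument of \cite{BGP}.

\begin{Lemma}\label{lem:reg}
Let $I=(s,s+\tau]$ with $0<\tau\le T$. The controls below are supported in the product of $[s+\tau/4,s+\tau/2]$ and a fixed compact subset of $\omega_0$.
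\begin{enumerate}[label=(\alph*)]
\item Every bounded state of the base equation can be steered to $0$ on $I$ by a $C^{1/4}$ control.
\item If $|a|\le L$ on $I\times G$, there is a Borel kernel $K$ with $\sup_{x'}\|K(\cdot,\cdot,x')\|_{C^{1/4}(I\times G)}\le e^{C/\tau}$ such that $\int_GK(t,x,x')\phi(x')\,dx'$ steers every bounded state $\phi$ to $0$ for $\partial_t-\Delta+a$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\mathcal N(Y)$ stand for $v(Y)$ in (a) and for $aY$ in (b). Fix a ball $\omega_1\Subset\omega_0$ and $\chi\in C_c^\infty(\omega_0)$ equal to $1$ near $\overline{\omega_1}$. Let $\zeta(t)$ be a rescaled smooth step, equal to $1$ for $t\le s+\tau/4$ and to $0$ for $t\ge s+\tau/2$.

Let $Y$ be the free solution starting from $\phi$. By \ref{K1} or \ref{K2}, there is a solution $\hat Y$ starting from $\phi$ and vanishing for $t\ge s+\tau/2$, with an $L^2$ control supported in $(s+\tau/4,s+\tau/2)\times\omega_1$. Then $Y_1=(1-\chi)\hat Y+\chi\zeta Y$ joins $\phi$ to $0$, with control
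\[
h=\chi\zeta'Y+2\nabla\chi\cdot\nabla(\hat Y-\zeta Y)+(\hat Y-\zeta Y)\Delta\chi
+\mathcal N(Y_1)-(1-\chi)\mathcal N(\hat Y)-\chi\zeta\mathcal N(Y).
\]
This function has the stated support. It involves $\hat Y$ only at a positive distance from $\omega_1$. There $\hat Y$, like $Y$, solves a homogeneous heat equation with a potential bounded by $L$. Interior $W^{2,1}_p$ estimates for large $p$ give
\[
\|h\|_{C^{1/4}}\le C\tau^{-C}\big\||Y|+|\hat Y|\big\|_{L^2((s+\tau/8,s+\tau)\times G)} .
\]
This proves (a).

In (b), use the control of \ref{K1}. Then $h=\mathcal R\,Y(s+\tau/8)$ for a linear map $\mathcal R:L^2(G)\to C^{1/4}$ of norm at most $e^{C/\tau}$. The map $\phi\mapsto Y(s+\tau/8)$ has norm at most $C\tau^{-k/4}$ from $L^1$ to $L^2$. By the Dunford--Pettis theorem it has the form $\phi\mapsto\int_G\Gamma(x')\phi(x')\,dx'$, with a Borel map $\Gamma:G\to L^2(G)$ obeying the same bound. Take $K(\cdot,\cdot,x')=\mathcal R\Gamma(x')$.
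\end{proof}

\begin{Lemma}\label{lem:ref}
There are $0<t_0<t_*<T$ and $C_*$ such that the following holds for an unbounded set of $\Lambda>0$. The base equation has a bounded solution $\bar u$ with $\bar u(0)=\bar u(T)=0$ and with control $\bar f\in C_c^{1/4}((0,T)\times\omega_0)$. For each $t\in[t_0,t_*]$, the function $\psi=\bar u(t)/\Lambda$ satisfies
\begin{equation}\label{nondeg}
\|\psi\|_{C^2(\overline G)}\le C_*,\qquad
|\{x\in G:|\nabla\psi(x)|\le\gamma\}|\le C_*\gamma\quad\text{for all }\gamma>0.
\end{equation}
\end{Lemma}

\begin{proof}
The functions $v_\Lambda(r)=v(\Lambda r)/\Lambda$ are $L$-Lipschitz and vanish at $0$. Along a sequence $\Lambda\to\infty$ they converge locally uniformly to a function $v_\infty$ with the same properties.

The first eigenfunction $\phi_*$ has $\Delta\phi_*\ne0$ in $G$ and, by Hopf's lemma, $\nabla\phi_*\ne0$ on $\partial G$. Let $\Psi$ be the free solution with nonlinearity $v_\infty$ and $\Psi(T/2)=\phi_*$. Since $\phi_*=\Delta\phi_*-v_\infty(\phi_*)=0$ on $\partial G$, Schauder theory gives $\Psi\in C([T/2,T];C^2(\overline G))$. We can thus fix $T/2<t_0<t_*<T$ and $c>0$ such that $|\nabla\Psi|+|D^2\Psi|\ge2c$ on $[t_0,t_*]\times\overline G$.

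By \ref{K2} and density, some $h_n\in C_c^\infty((0,T/2)\times\omega_0)$ steers the equation with nonlinearity $v_\infty$ from $0$ to within $1/n$ of $\phi_*$ in $L^2$ at time $T/2$. Take $\Lambda_n\ge n$ far enough along the sequence. By Gr\"onwall's inequality and dominated convergence, the solution $\psi_n$ with nonlinearity $v_{\Lambda_n}$ and control $h_n$ is then within $2/n$ of $\phi_*$ at time $T/2$. In the same way, $\psi_n\to\Psi$ in $C([T/2,t_*];L^2)$.

No control acts after $T/2$, and the nonlinearities are uniformly Lipschitz. Hence $L^2$--$L^\infty$ smoothing, $W^{2,1}_p$ estimates and Schauder estimates bound $\psi_n(t)$ in $C^{2,1/2}(\overline G)$, uniformly in $n$ and $t\in[t_0,t_*]$. By interpolation, $\psi_n(t)\to\Psi(t)$ in $C^2$, uniformly on this interval. So $|\nabla\psi_n|+|D^2\psi_n|\ge c$ there for large $n$.

Extend $\psi=\psi_n(t)$ to $\R^k$ with bounded $C^{2,1/2}$ norm. Cover $\overline G$ by finitely many cubes of a fixed small size that meet $\overline G$. There is a fixed $c'>0$ such that, on each cube, either $|\nabla\psi|\ge c'$ throughout, or some $|\partial_i\partial_l\psi|\ge c'$ throughout. In the second case, $\{|\partial_l\psi|\le\gamma\}$ meets each segment of the cube in direction $i$ in length at most $2\gamma/c'$. This proves \eqref{nondeg} for $\gamma<c'$, and larger $\gamma$ are trivial.

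Finally, set $\bar u=\Lambda_n\psi_n$ on $[0,t_*]$, and steer it to $0$ on $(t_*,T]$ by Lemma~\ref{lem:reg}(a).
\end{proof}

From now on, $v'$ is a Borel representative of the derivative with $|v'|\le L$.

\begin{Lemma}\label{lem:avg}
Let $\bar u=\Lambda\psi$, where $\psi$ satisfies \eqref{nondeg}. Let $w$ be Lipschitz on $G$, with $\|w\|_\infty+\|\nabla w\|_\infty\le B$. Then $g=v(\bar u+w)-v(\bar u)-v'(\bar u)w$ satisfies
\[
\|P_rg\|_\infty\le Cr^{-1/2}\,\|w\|_\infty\,(B/\Lambda)^\alpha,\qquad 0<r\le T .
\]
\end{Lemma}

\begin{proof}
Since $|g|\le2L|w|$, we may assume $0<B<\Lambda$. Let $V'=v$, and put
\[
A=V(\bar u+w)-V(\bar u)-v(\bar u)w,\qquad\text{so that}\quad |A|\le Lw^2/2 .
\]
The critical set of $\bar u$ is null, so preimages of null sets under $\bar u$ are null. The chain rule therefore gives, almost everywhere,
\[
\nabla A=g\,\nabla\bar u+\big(v(\bar u+w)-v(\bar u)\big)\nabla w .
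\]
For $0<\gamma\le1$, define
\[
X=\frac{\nabla\psi}{\Lambda(|\nabla\psi|^2+\gamma^2)},\qquad
\vartheta=1-X\cdot\nabla\bar u=\frac{\gamma^2}{|\nabla\psi|^2+\gamma^2}.
\]
Then $|X|+|\operatorname{div}X|\le C/(\Lambda\gamma^2)$, and
\[
g=\vartheta g+\operatorname{div}(AX)-A\operatorname{div}X-\big(v(\bar u+w)-v(\bar u)\big)X\cdot\nabla w .
\]
Apply $P_r$ and integrate by parts in the second term. There is no boundary term, because $p_r$ vanishes on $\partial G$. By \eqref{kernel}, the last three terms contribute at most $Cr^{-1/2}\|w\|_\infty B/(\Lambda\gamma^2)$.

For the first term, \eqref{nondeg} gives
\[
\int_G\vartheta^k\le\int_G\vartheta\le\int_0^1\big|\{|\nabla\psi|\le\gamma s^{-1/2}\}\big|\,ds\le2C_*\gamma .
\]
Since $\|P_r\|_{L^k\to L^\infty}\le Cr^{-1/2}$, this term contributes at most $Cr^{-1/2}\|w\|_\infty\gamma^{1/k}$. Choose $\gamma^{2+1/k}=B/\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
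Take $\bar u,\bar f$ from Lemma~\ref{lem:ref}, with $\Lambda$ to be chosen. Put $a=v'(\bar u)$ and $t_j=t_*-(t_*-t_0)/(j+1)$. Define $K$ on each $I_j$ by Lemma~\ref{lem:reg}(b). Then
\begin{equation}\label{Aj}
|G|\sup_{x'}\|K(\cdot,\cdot,x')\|_{C^{1/4}(I_j\times G)}\le A_j:=e^{C_0(j+1)^2}.
\end{equation}
Until $\Lambda$ is chosen, all constants are independent of it.

The closed loop is solved successively on $[0,t_0],I_0,I_1,\dots$. Since $P'_t1=1$, the function $\bar u$ also solves the equation on $\Omega$. Hence $w=u-\bar u$ satisfies
\[
\partial_tw-\Delta w+aw=\F w-g,\qquad g=v(\bar u+w)-v(\bar u)-aw,\qquad w(0)=u_0 .
\]
Let $\eta_j=\|w(t_j)\|_\infty$, so that $\eta_0\le e^{LT}R$. On $I_j$ we have $|\F w|\le A_j\eta_j$ and $|aw+g|\le L|w|$. Gr\"onwall's inequality and \eqref{kernel} give
\begin{equation}\label{stage}
\|w(t)\|_\infty\le CA_j\eta_j,\qquad \|\nabla_xw(t)\|_\infty\le CA_j\eta_j(t-t_j)^{-1/2},\qquad t\in I_j .
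\end{equation}

We compare $w$ with a linear solution. For each $y$, let $w^0(\cdot,\cdot,y)$ be the solution for $\partial_t-\Delta_x+a$ on $I_j\times G$ that starts from $w(t_j,\cdot,y)$ and is steered to $0$ by $K$. Put $w^1(t)=P'_{t-t_j}w^0(t)$. As $a$ does not depend on $y$, the operator $P'$ commutes with $P$ and with multiplication by $a$. Applying $P'_{t-t_j}=P'_{t-s}P'_{s-t_j}$ to Duhamel's formula for $w^0$, we obtain
\[
\partial_tw^1-\Delta w^1+aw^1=\F w,\qquad w^1(t_j)=w(t_j),\qquad w^1(t_{j+1})=0 .
\]
Thus $(w-w^1)(t)=-\int_{t_j}^tS_{t-s}[a(w-w^1)+g](s)\,ds$. Apply Lemma~\ref{lem:avg} for each $(s,y)$, and use \eqref{stage} and $\|P'_r\|_{L^\infty\to L^\infty}\le1$. This gives
\[
\int_{t_j}^t\|S_{t-s}g(s)\|_\infty ds
\le C\frac{(A_j\eta_j)^{1+\alpha}}{\Lambda^{\alpha}}\int_{t_j}^t\frac{ds}{(t-s)^{1/2}(s-t_j)^{\alpha/2}}
\le C\frac{(A_j\eta_j)^{1+\alpha}}{\Lambda^{\alpha}} .
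\]
By Gr\"onwall's inequality,
\[
\eta_{j+1}/\Lambda\le e^{C_1(j+1)^2}(\eta_j/\Lambda)^{1+\alpha}.
\]
Let $C_2=C_1\sum_{i\ge1}i^2(1+\alpha)^{-i}$. Iterating, we find $\eta_j/\Lambda\le(e^{C_2}\eta_0/\Lambda)^{(1+\alpha)^j}$. Now fix an admissible $\Lambda\ge e^{C_2+1+LT}R$. Then
\begin{equation}\label{eta}
\eta_j\le\Lambda e^{-(1+\alpha)^j}.
\end{equation}
With \eqref{Aj} and \eqref{stage}, this proves the last bound in \eqref{decay}. In particular $f$ is bounded, so its state is defined on $[0,T]$, bounded by $C$, and continuous for $t>0$. It satisfies $w(t_*)=0$. Hence $u=\bar u$ on $[t_*,T]$, and $u(T)=0$.
\end{proof}

\subsection{Monte Carlo evaluation of the state and the control}

In this subsection and the next, $(u,f)$ is the pair of Theorem~\ref{thm:control}.

\begin{Theorem}\label{thm:MC}
Assume \ref{A1} and let $\delta>0$. For every $m$ and every $\eps\in(0,1)$, there is an algorithm with outputs $U_\eps,F_\eps$ such that
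\[
\sup_{(t,z)\in[0,T]\times\Omega}\E\big[|U_\eps-u|^2+|F_\eps-f|^2\big](t,z)\le\eps^2 .
\]
At each point it evaluates $u_0$ at most $C_\delta\,\eps^{-2-\delta}$ times and has cost at most $C_\delta\,d\,\eps^{-2-\delta}$.
\end{Theorem}

\begin{proof}
\emph{Step 1: truncation.} Let $\F_J=\mathbf 1_{t\le t_J}\F$, and let $w^J$ be the bounded fixed point of
\[
\Phi W(t)=S_tu_0+\int_0^tS_{t-s}\big[v(\bar u)-v(\bar u+W)+\F_JW\big](s)\,ds .
\]
Then $w^J=u-\bar u$ up to time $t_J$, and $|w^J|\le e^{LT}\eta_J$ afterwards. By \eqref{decay} and \eqref{eta}, we have $\|w^J\|_\infty\le C$, and there is $J\le C\log\log(10/\eps)$ with
\begin{equation}\label{trunc}
\|u-\bar u-w^J\|_\infty+\|f-\bar f-\F_Jw^J\|_\infty\le\eps/2 .
\end{equation}

\emph{Step 2: a random contraction.} Let $\xi=(\mathsf r,\mathsf X,Z,Z')$ have independent components. Here $\mathsf r$ and $\mathsf X$ are uniform in $(0,1)$ and $G$, and $Z=(Z_x,Z_y)\in\R^d$ and $Z'\in\R^m$ are standard Gaussian. Set
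\begin{align*}
S^\xi_r\phi(z)&=\varpi_r(x,x+\sqrt{2r}Z_x)\,\phi(z+\sqrt{2r}Z),\\
\F^\xi W(t,x,y)&=|G|\,K(t,x,\mathsf X)\,W\big(t_j,\mathsf X,y+\sqrt{2(t-t_j)}\,Z'\big)\qquad(t\in I_j,\ j<J),\\
\Phi^\xi W(t)&=S_t^\xi u_0+t\,S^\xi_{t-s}\big[v(\bar u)-v(\bar u+W)+\F^\xi W\big](s),\qquad s=t\mathsf r,
\end{align*}
with $\F^\xi W=0$ at other times. Their means are $S_r$, $\F_J$ and $\Phi$.

Fix an integer $M\ge5$, and let $q=1/(2\sqrt M)$ and $\mu=2MT(L+1)^2$. For measurable random fields, define
\[
\|W\|_*=\sup_{t,z}\frac{(\E|W(t,z)|^2)^{1/2}}{\varrho(t)},\qquad
\varrho(t)=e^{\mu t}\prod_{j<J,\ t_j<t}A_j .
\]
We have $A_j\varrho(t_j)\le\varrho(s)$ for $s\in I_j$, $j<J$. We also have $(L+1)^2\,t\int_0^t\varrho^2\le q^2\varrho(t)^2$. If $(W,W')$ is independent of $\xi$, conditioning on $\xi$ therefore gives
\begin{equation}\label{contr}
\|\F^\xi W\|_*\le\|W\|_*,\qquad
\|\Phi^\xi W-\Phi^\xi W'\|_*\le q\|W-W'\|_*,\qquad \|\Phi^\xi0\|_*\le R .
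\end{equation}
In particular, $\Phi$ is a contraction and $\|w^J\|_*\le2R$. The weight is not large:
\begin{equation}\label{rho}
\varrho(T)\le e^{\mu T+C_0J^3}\le C_{M,\gamma}\,\eps^{-\gamma}\qquad\text{for every }\gamma>0 .
\end{equation}

\emph{Step 3: multilevel iteration.} Let $\langle\,\cdot\,\rangle_N$ denote the average of $N$ independent copies. Define $W_0=0$ and
\[
W_n=\langle\Phi^\xi0\rangle_{M^n}+\sum_{l=1}^{n-1}\langle\Phi^\xi W_l-\Phi^\xi W_{l-1}\rangle_{M^{n-l}},\qquad
H_n=\sum_{l=1}^{n}\langle\F^\xi(W_l-W_{l-1})\rangle_{M^{n-l}} .
\]
Within each copy, $\xi$, $W_l$ and $W_{l-1}$ are independent. The means telescope, so $\E W_n=\E\Phi^\xi W_{n-1}$ and $\E H_n=\E\F^\xi W_n$.

Put $e_n=\|W_n-w^J\|_*$. Adding the bias and the standard deviations, and using \eqref{contr}, we get
\[
e_n\le qe_{n-1}+RM^{-n/2}+q\sum_{l=1}^{n-1}M^{-(n-l)/2}(e_l+e_{l-1})
\le M^{-n/2}\Big(R+\sum_{l=0}^{n-1}M^{l/2}e_l\Big).
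\]
Since $e_0\le2R$, induction gives $e_n\le2R(4/M)^{n/2}$. Likewise,
\[
\|H_n-\F_Jw^J\|_*\le e_n+\sum_{l=1}^nM^{-(n-l)/2}(e_l+e_{l-1})\le C_M(4/M)^{n/2}.
\]

\emph{Step 4: cost.} One value of $\Phi^\xi W$ needs two values of $W$, one value of $u_0$, and $O(d)$ further operations. Let $c_n$ be the number of applications of $\Phi^\xi$ needed for one value of $W_n$. Then $c_0=0$ and
\[
c_n\le M^n+2\sum_{l=1}^{n-1}M^{n-l}(1+c_l+c_{l-1}).
\]
So $M^{-n}c_n\le3+4\sum_{l=1}^{n-1}M^{-l}c_l$, and $c_n\le(5M)^n$ by induction. One value of $H_n$ needs at most $C(5M)^n$ applications of $\Phi^\xi$ or $\F^\xi$.

Take $U_\eps=\bar u+W_n$ and $F_\eps=\bar f+H_n$, where $n\ge1$ is the least integer with $(2R+C_M)\varrho(T)(4/M)^{n/2}\le\eps/2$. The error bound follows from \eqref{trunc}. Moreover,
\[
(5M)^n\le C'_M\big(\varrho(T)/\eps\big)^{2\log(5M)/\log(M/4)} .
\]
Choose $M$ so that this exponent is less than $2+\delta$, and apply \eqref{rho}.
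\end{proof}

\subsection{PINNs and WeightedPINNs of polynomial size}

A network that approximates the state also approximates the datum. We therefore assume, for some $p\ge1$:
\begin{enumerate}[label=(A\arabic*),resume=con]
\item\label{A2} $u_0$ vanishes on $\partial\Omega$ and has Lipschitz constant at most $pd^p$. For each $\iota\in(0,1)$, a mixed network of size at most $p(d/\iota)^p$ is within $\iota$ of $u_0$ on $G\times[-1/\iota,1/\iota]^m$.
\end{enumerate}

\begin{Theorem}\label{thm:NN}
Assume \ref{A1} and \ref{A2}. There are $c=c(k,p)$ and $C=C(G,\omega_0,T,v,R,p)$ with the following property. For every $\eps\in(0,1)$, there are $\sigma_3$-networks $u_\theta$ and $f_{\bar\theta}$ of size at most $C(d/\eps)^c$ such that
\[
|u_\theta-u|+|f_{\bar\theta}-f|+\big|\partial_tu_\theta-\Delta u_\theta+v(u_\theta)-f_{\bar\theta}\mathbf 1_\omega\big|\le\eps
\quad\text{on }[0,T]\times\overline G\times[-1,1]^m .
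\]
\end{Theorem}

\begin{Remark}
These networks make no calls to the base functions. The Dirichlet, initial and terminal residuals are also at most $\eps$. So the normalized PINN loss, in the $L^2$ form used in the experiments of \cite{KPT}, is $O(\eps^2)$.

The same holds for the WeightedPINN loss when its penalty parameter exceeds a polynomial in $d/\eps$. Indeed, the proof bounds the terms $\mathcal T_i$ of each residual polynomially, and all weights $\phi_i$ satisfy
\[
\Big(\sum_i\phi_i\mathcal T_i\Big)^2\le2\Big(\sum_i\mathcal T_i\Big)^2+2\sum_i\mathcal T_i^2\sum_i(\phi_i-1)^2 .
\]
\end{Remark}

We first show that accuracy on a grid can be upgraded to accuracy in $C^2$ at polynomial cost. Finite differences serve a related purpose in \cite{DRM}, and the covering by shifted grids goes back to Kolmogorov \cite{Kol}.

\begin{Lemma}\label{lem:C2}
Let $g\in C^3(\R^D)$ have all partial derivatives of order at most $3$ bounded by $H\ge1$. Let $b\ge1$, $0<h<1$ and $\eta=h/(D+1)$. Suppose that a mixed network $N$ of size $\mathcal S$ satisfies $|N-g|\le h^3$ on $\eta\mathbb Z^D\cap[-b-3,b+3]^D$. Then there is a $\sigma_3$-network $g_\theta$, of size polynomial in $D,\mathcal S,b,1/h$, with
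\[
|\partial^\nu(g_\theta-g)|\le CD^8Hh\quad\text{on }[-b,b]^D,\qquad|\nu|\le2 .
\]
Here $C$ and the polynomial are universal.
\end{Lemma}

\begin{proof}
The function $(\sigma_3(r+s)-2\sigma_3(r)+\sigma_3(r-s))/(6s^2)$ tends uniformly to $\mathrm{ReLU}(r)$ as $s\to0$. We may thus assume that $N$ is a $\sigma_3$-network with error $2h^3$ on the grid.

For a grid point $a\in[-b-1,b]^D$, let $\Pi_a$ be the quadratic polynomial that interpolates $N$ at the points $a+h\nu$, where $\nu\in\mathbb N_0^D$ and $|\nu|\le2$. It is given by Newton's forward difference formula, which has $O(D^2)$ terms. Comparing it with the Taylor polynomial of $g$ at $a$ gives
\begin{equation}\label{taylor}
|\partial^\nu(\Pi_a-g)|\le CD^3Hh^{3-|\nu|}\quad\text{on }a+[0,h]^D,\qquad|\nu|\le2 .
\end{equation}

For $i=0,\dots,D$, let $B_i=i\eta+h\mathbb Z$. On $[-b-1,b+1]$, choose $C^2$ cubic splines $\beta_i$ and $r_i$, with $O(b/h)$ knots, as follows. The spline $\beta_i$ takes values in $[0,1]$, vanishes within $\eta/4$ of $B_i$, equals $1$ at distance at least $\eta/2$ from $B_i$, and has $|\beta_i^{(j)}|\le C\eta^{-j}$ for $j\le2$. At distance at least $\eta/8$ from $B_i$, the spline $r_i$ rounds down to $B_i$. Such splines are $\sigma_3$-networks. Put
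\[
\chi_i(z)=\prod_{l=1}^D\beta_i(z_l),\qquad \psi_i=\chi_i\prod_{j<i}(1-\chi_j),\qquad
g_\theta(z)=\sum_{i=0}^D\psi_i(z)\,\Pi_{r_i(z)}(z).
\]
Here $r_i$ acts on each coordinate, and Newton's formula defines $\Pi_a$ for all $a$. This is a $\sigma_3$-network of polynomial size.

Each of the $D$ coordinates of $z$ is at distance less than $\eta/2$ from at most one of the $D+1$ sets $B_i$. Hence some $\chi_i(z)$ equals $1$, and $\sum_i\psi_i=1$. Near any point of $\operatorname{supp}\psi_i$, the map $r_i$ is a constant grid point $a$, and $z\in a+[0,h]^D$. Finally, $|\partial^\nu\psi_i|\le(CD^2/h)^{|\nu|}$. Leibniz's rule and \eqref{taylor} give the estimate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:NN}]
We call a quantity \emph{polynomial} if it is at most $C(d/\eps)^{c}$, with constants as in the statement. It suffices to reach error $C\eps$.

\emph{Step 1: smoothing.} Extend $u$ and $f$ by zero for $t>T$. Both vanish on $\partial\Omega$. We claim that their $C^{1/4}$ norms in $(t,z)$ are polynomial.

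The part of $f-\bar f$ supported in $I_j$ has norm at most $CdA_j\eta_j/\tau_j$. This follows from \eqref{Aj}, the derivative bounds for $P'$, and the fact that $K=0$ for $t-t_j<\tau_j/4$. These norms are summable by \eqref{eta}. For $u$, Duhamel's formula, \eqref{kernel} and \eqref{stopped} give
\[
\|\nabla u(t)\|_\infty\le Ct^{-1/2},\qquad \|u(t+r)-u(t)\|_\infty\le C(dr/t)^{1/2},\qquad \|u(t)-u_0\|_\infty\le Cd^p\sqrt{dt}.
\]
For two points at distance $r\le1$, use the first two bounds if both times exceed $\sqrt r$. Otherwise use the third bound and the Lipschitz bound on $u_0$. This proves the claim.

Fix a probability density $\kappa\in C_c^\infty(0,1)$. For $0<\beta<1$, set
\[
\mathcal M\phi(t)=\int_0^T\beta^{-1}\kappa\big((s-t)/\beta\big)\,S_\beta\phi(s)\,ds .
\]
On $[0,T]\times\overline\Omega$ we have $(\partial_t-\Delta)\mathcal Mu=\mathcal Mf-\mathcal M(v(u))$. By the claim and \eqref{stopped}, we can choose $1/\beta$ polynomial so that $|\mathcal M\phi-\phi|\le\eps$ there, for $\phi=u$, $f$ and $v(u)$. So $(\mathcal Mu,\mathcal Mf)$ satisfies the conclusion with error $C\eps$. It remains to approximate $g=\mathcal M\phi$, for $\phi\in\{u,f\}$, within $\eps/d$ together with its partial derivatives of order at most two.

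By elliptic regularity and the spectral theorem, $\|p_\beta(\cdot,x')\|_{C^3(\overline G)}$ is polynomial, uniformly in $x'$. Extend $p_\beta(\cdot,x')$ to $\R^k$ by a bounded linear extension operator on $C^3$. Then $g$ is defined on $\R^{d+1}$, its partial derivatives up to order three have a polynomial bound $H\geq 1$, and
\begin{equation}\label{mean}
g(t,x,y)=\E\big[\mathcal K(t,x,\mathsf s,\mathsf X)\,\phi(\mathsf s,\mathsf X,y+\sqrt{2\beta}Z')\big].
\end{equation}
Here $(\mathsf s,\mathsf X)$ is uniform in $(0,T)\times G$, and $\sup|\mathcal K|$ is polynomial.

Fix $b\ge1$ with $[0,T]\times\overline G\subset[-b,b]^{k+1}$. Put $D=d+1$, and choose $1/h$ polynomial with $CD^8Hh\le\eps/d$. We only need a mixed network $N$ of polynomial size as in Lemma~\ref{lem:C2}.

\emph{Step 2: replacing the data by networks.} Take $J,M,n$ from the proof of Theorem~\ref{thm:MC}, for $\delta=1$ and an accuracy $\eps'\in(0,1)$ to be chosen. Then $\varrho(T)\le C/\eps'$. Put $\iota=(\eps')^2$.

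Let $\tilde u_0$ be the network of \ref{A2}, clipped to $[-R,R]$. Then $|u_0-\tilde u_0|\le C\iota(1+|y|^2)$ on $\Omega$. Let $\tilde v$ be an $L$-Lipschitz piecewise linear function with $O(1/\iota)$ knots that is within $\iota$ of $v$ on a fixed interval containing the ranges of $\bar u$ and $\bar u+w^J$. Let $\tilde w$ be the fixed point of $\Phi$ with $(u_0,v)$ replaced by $(\tilde u_0,\tilde v)$ and with the same base functions.

The functions $\varphi_t(y)=\iota(1+|y|^2+2mt)$ satisfy $P'_r\varphi_t=\varphi_{t+r}$. Let $\Theta=\sup|w^J-\tilde w|/(\varrho\varphi)$, which is finite. Then $|\F_J(w^J-\tilde w)|\le\Theta\varrho\varphi$. Subtracting the fixed point equations, we get
\[
|w^J-\tilde w|(t)\le C\varphi_t+(L+1)\Theta\varphi_t\int_0^t\varrho\le\big(C+q\Theta\varrho(t)\big)\varphi_t .
\]
Hence $\Theta\le2C$.

Steps 2--4 of the proof of Theorem~\ref{thm:MC} use only the bounds $L$ and $R$ on the data, so they apply to $(\tilde u_0,\tilde v)$. The algorithm run with these data therefore estimates $\phi(t,x,y)$ with root mean square error at most $C\eps'(d+|y|^2)$.

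Now fix $(t,x)$ and all the random numbers. Every time, base point and weight in the algorithm becomes a constant, and every transversal point is $y$ plus a constant. So the output is a mixed network in $y$, made of $O((\eps')^{-3})$ copies of $\tilde u_0$ and $\tilde v$.

\emph{Step 3: accuracy on the grid.} Insert this estimator in \eqref{mean} and average $N_1$ independent copies. With $1/\eps'$ and $N_1$ polynomial, the root mean square error is at most $h^3/2$ at each point of $[-b-3,b+3]^{D}$. At each such point, the error exceeds $h^3$ with probability at most $1/4$.

By Hoeffding's inequality, the median of an odd number $N_2$ of independent such averages fails with probability at most $e^{-N_2/8}$. The median is a ReLU network of size polynomial in $N_2$. The grid has at most $(Cd/h)^{D}$ points, so a polynomial $N_2$ suffices for a union bound. Thus, for each grid value $a$ of $(t,x)$, some mixed network $N_a$ of polynomial size is within $h^3$ of $g(a,\cdot)$ at all grid values of $y$.

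There are at most $(Cd/h)^{k+1}$ values of $a$. For $B$ large enough, the network
\[
N(t,x,y)=\max_a\big(N_a(y)-B|(t,x)-a|_1\big)
\]
equals $N_a(y)$ at each grid point $(a,y)$. Lemma~\ref{lem:C2} completes the proof.
\end{proof}

\subsection{Heat and wave equations on bounded domains}

We now control from a neighborhood of the boundary.
\begin{enumerate}[label=(A\arabic*),resume=con]
\item\label{A3} $\mathcal O\subset(-1,1)\times\R^{d-1}$ is a bounded Lipschitz domain and $\omega\subset\mathcal O$ is open. There is $\chi\in C^2_c(\mathcal O;[0,1])$ equal to $1$ near $\mathcal O\setminus\omega$. The datum $u_0\in C^2(\R^d)$ vanishes on $\partial\mathcal O$. A number $H\ge1$ bounds $|\nabla\chi|$, $|\Delta\chi|$, $|\nabla u_0|$ and the operator norm of $D^2u_0$.
\end{enumerate}

\begin{Theorem}\label{thm:domain}
Assume \ref{A1} and \ref{A3}. Equation \eqref{heat}, posed on $\mathcal O$, has an exact null control $f$ with $\|f\|_\infty\le CdH^2$. An algorithm that may also evaluate $u_0,\chi$ and their first two derivatives computes $f$ and its state at any point, with root mean square error $\eps\in(0,1)$, at cost at most $Cd(H/\eps)^{11}$. Here $C=C(T,v,R)$.
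\end{Theorem}

\begin{proof}
Take $G=(-3,3)$ and $\omega_0=(2,3)$. Multiply $u_0$ by a fixed cutoff in $C_c^\infty((-2,2);[0,1])$ of the first variable, equal to $1$ on $[-1,1]$. Let $U$ be the state of Theorem~\ref{thm:control} for this datum. It solves the uncontrolled equation in $\mathcal O$, and $U(T)=0$. Put
\begin{gather*}
u^0=(1-t/T)(1-\chi)u_0,\qquad u=\chi U+u^0,\\
f=v(u)-\chi v(U)-2\nabla\chi\cdot\nabla U-U\Delta\chi+(\partial_t-\Delta)u^0 .
\end{gather*}
Then $f$ vanishes on $\mathcal O\setminus\omega$, the pair $(u,f)$ solves \eqref{heat} on $\mathcal O$, and $u(T)=0$.

Here $S_t$ is the heat semigroup of $\R^d$ acting on extensions by odd reflection. For a unit vector $e$, the operators $\partial_eS_r$ and $\partial_e^2S_r$ have norms at most $r^{-1/2}$ and $r^{-1}$ on $L^\infty$. Since $\min(r^{-1/2},h/r)\le h^{1/2}r^{-3/4}$, Duhamel's formula gives $|\nabla U|\le CH$ and
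\[
\big|h^{-1}\big(U(t,z+he)-U(t,z)\big)-\partial_eU(t,z)\big|\le CH\sqrt h,\qquad z\in\mathcal O,\quad0<h\le1 .
\]
The bound on $f$ follows. Take $e$ parallel to $\nabla\chi(z)$ and $h=\eps^2/H^4$. Compute the two values of $U$ with accuracy $\eps^3/H^5$, using Theorem~\ref{thm:MC} with $\delta=1/5$. This yields $u$ and $f$ with error $C\eps$ at cost $Cd(H/\eps)^{11}$, and we rescale $\eps$.
\end{proof}

\begin{Remark}
The trace of $U$ on $\partial\mathcal O$ is an exact Dirichlet boundary null control. For this, $u_0$ need only be bounded, and Theorem~\ref{thm:MC} applies with its full rate.
\end{Remark}

We turn to the wave equation \eqref{wave}. Let $\mathcal O'=(\frac1{4d},1-\frac1{4d})^d$ and $q_T=(0,T)\times\omega$. Let $\mathcal D_s$ be the set of functions in $C_c^\infty(\mathcal O')$ whose partial derivatives of order at most $s$ are bounded by $1$.

\begin{Theorem}\label{thm:wave}
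For each integer $s\ge0$ there is $c_s>0$ such that the following holds for $d\ge3$ and $\eps_d=c_sd^{-19s}$. Suppose that a measurable randomized algorithm defines a control $F\in L^2(q_T)$, and computes each value $F(t,z)$ from $u_1$ and its derivatives at no more than $N$ points. The points may be chosen adaptively and may depend on $(t,z)$. If, for every $u_1\in\mathcal D_s$, the solution of \eqref{wave} with control $F$ satisfies
\[
\E\big(\|\nabla u(T)\|_{L^2}^2+\|\partial_tu(T)\|_{L^2}^2\big)^{1/2}\le\eps_d,\qquad \E\|F\|_{L^1(q_T)}\le B,
\]
then $NB\ge\eps_d\,d^d$.
\end{Theorem}

\begin{Remark}
For the heat equation with the same $\mathcal O$ and $\omega$, a fixed control time and data in $\mathcal D_2$, Theorem~\ref{thm:domain} applies with $H\le Cd^3$.

The obstruction for waves is not the size of exact controls. For odd $d$, let $U$ be the free wave in $\R^d$, and let $\chi$ be a product cutoff as in \ref{A3}. By Huygens' principle, $\chi U$ vanishes near $t=T$, as in \cite{Rus}. Its control $-2\nabla\chi\cdot\nabla U-U\Delta\chi$ has $L^1$ norm $O(d^4)$.
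\end{Remark}

\begin{proof}
We use data with random signs, a standard device for lower bounds \cite{Nov}, and test the control against an adjoint solution.

\emph{Step 1: data.} Partition $\mathcal O'$ into equal cubes $Q$ of side $h\in[\frac12(8d)^{-18},(8d)^{-18}]$, and put $r=h/(8d)$. Let $Q'$ and $Q''$ be the concentric cubes of sides $h-2r$ and $h-4r$. Then $\sum_Q|Q''|=(1-\frac1{2d})^{2d}\ge\frac14$.

Choose product cutoffs $b_Q\in C_c^\infty(Q)$ equal to $1$ on $Q'$, with derivatives of order at most $s$ bounded by $C_sr^{-s}$. For independent uniform signs $\xi_Q$, put $u_1=8\eps_d\sum_Q\xi_Qb_Q$. This belongs to $\mathcal D_s$ if $c_s$ is small.

Let $\kappa(z)=(d+1)|B_r|^{-1}(1-|z|/r)_+$, where $B_r$ is the ball of radius $r$. This function has integral $1$. Let $\varphi_Q$ be the free Dirichlet wave in $\mathcal O$ with data $(\kappa*\mathbf 1_{Q''},0)$, which are supported in $Q'$. Put $\varphi=\sum_Q\xi_Q\varphi_Q$. Then
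\[
\int_{\mathcal O}u_1\varphi(0)\ge2\eps_d,\qquad
\|\varphi(T)\|_{L^2}^2+\|\partial_t\varphi(T)\|^2_{H^{-1}}=\|\varphi(0)\|_{L^2}^2\le1 .
\]
Testing \eqref{wave} against $\varphi$, and averaging also over the signs, gives
\begin{equation}\label{dual}
2\eps_d\le\eps_d-\E\int_{q_T}F\varphi .
\end{equation}

\emph{Step 2: dispersion.} Let $\kappa_t$ be the free wave in $\R^d$ with data $(\kappa,0)$. It is radial, it is supported in $|z|\le T+1$ for $t\le T$, and
\[
\|\nabla\kappa_t\|_{L^2}^2\le\|\nabla\kappa\|_{L^2}^2=(d+1)^2r^{-d-2}|B_1|^{-1}.
\]
The Cauchy--Schwarz inequality along a ray gives the classical radial bound
\[
|\kappa_t(z)|^2\le\frac{\|\nabla\kappa_t\|_{L^2}^2}{d(d-2)|B_1|\,|z|^{d-2}} .
\]
Since $|B_1|\ge d^{-d/2}$, we get $|\kappa_t(z)|\le3d^{d/2}(8d)^dh^{-d/2-1}$ for $|z|\ge1/(8d)$.

By odd reflection, $\varphi_Q(t,z)$ is a signed sum of integrals of $\kappa_t(z-\cdot)$ over the images of $Q''$. There is one image in each unit lattice cube, so at most $(2T+4)^d\le(8\sqrt d)^d$ images contribute. All of them are at distance at least $1/(8d)$ from $\omega$. As $d/2-1\ge d/6$,
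\begin{equation}\label{disp}
|\varphi_Q|\le3(8d)^{2d}h^{d/2-1}\le3(8d)^{-d}\le d^{-d}\qquad\text{on }q_T .
\end{equation}

\emph{Step 3: information.} Fix $(t,z)\in q_T$. Reveal to the algorithm the sign of every cube that it queries. Given its random numbers and these at most $N$ signs, $F(t,z)$ is determined, and the other signs still have mean zero. By \eqref{disp},
\[
|\E[F\varphi](t,z)|\le Nd^{-d}\,\E|F(t,z)| .
\]
Integrating over $q_T$ and using \eqref{dual}, we obtain $\eps_d\le NBd^{-d}$.
\end{proof}

\end{document}
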